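# Minimax rates in generalized linear regression with a missing covariate using index models for finitely many moments

Claude

*Autonomous unpublished manuscript*

**Abstract** Sun and Wang (2019) handled a covariate missing at random in linear regression by fitting single-index models to two of its conditional moments, and left generalized linear models open. We determine what any estimator can achieve from index models for $k$ moments. Variables and coefficients are bounded, and the selection probabilities are bounded away from zero but otherwise arbitrary. Let the missing covariate lie in $[-1,1]$, let $B$ bound its coefficient, and put $\rho_k=(k!)^2B^{2k+1}/\{4^k(2k)!(2k+1)!\}$. In binary logistic regression, one moment gives a root-$n$ estimator of that coefficient, but every other coefficient has minimax risk of exact order $n^{-1/2}+\rho_k$. Hence about $\log n/(4\log\log n)$ moments are necessary and sufficient. Among binary inverse links that are analytic with positive derivative on the line, only the logistic admits no fixed number of moments, provided the covariate's coefficient and conditional density are bounded away from zero. When the response can take three or more values and only its mean is modeled, the risk has order $n^{-1/2}+\rho_{k-1}$ for the log and logit links, and a rational inverse link of degree $r$ needs exactly $r+1$ moments.

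**Keywords** Generalized estimating equation · Logistic regression · Minimax lower bound · Missing at random · Rational approximation · Single-index model

## 1 Introduction

A regression of a response $Y$ on covariates $(X,Z)$ must often be fitted when $X$ is recorded for only part of the sample. We consider the model

$$E(Y\mid X,Z)=m(W^\top\beta),\qquad W=(1,X,Z^\top)^\top,\quad \beta=(\beta_0,\beta_1,\beta_Z^\top)^\top,\tag{1}$$

where the inverse link $m$ is known and the scalar $X$ is missing at random (MAR).

Weighted estimating equations (Robins et al. 1994) and mean-score equations (Reilly and Pepe 1995; Wang and Wang 2001) require estimates of the selection probabilities or of conditional expectations given $(Y,Z)$. Robins and Ritov (1997) showed that uniformly consistent estimation under MAR generally requires a restriction on one of these. Sun and Wang (2019) used an economical restriction. The linear score is quadratic in $X$, so single-index models for two conditional moments suffice, and no selection model is needed. In their Sect. 7 they noted that generalized linear models lack this structure, and posed the extension as an open problem.

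Several works are close to this question. Huggins et al. (2017) reduced generalized linear models to finitely many moments by polynomial approximation and bounded the resulting error from above. Young and Shah (2024) characterized the influence functions that remain usable when only finitely many conditional moments can be estimated well, with fully observed data. Zhao and Deng (2026) treated completely missing covariates through a working model for their whole conditional distribution. Choudhury et al. (2026) obtained minimax bounds for logistic regression with covariates missing completely at random, where the rate in $n$ is parametric. To our knowledge, the minimax risk under MAR with finitely many modeled moments has not been determined for a nonlinear link.

For bounded variables and unrestricted selection probabilities bounded away from zero, we determine this risk for the logit and log links, up to constants that depend on neither the sample size nor the number of moments. The lower bounds cover all estimators, including those that use the individual complete cases. They show that the two-moment method has no uniformly consistent analogue for these links with any fixed number of moments. The obstruction nevertheless decays faster than exponentially in that number. In binary logistic regression it affects the coefficients of the *fully observed* covariates and spares that of the missing one.

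Section 2 reviews the ideas that we borrow, and Sect. 3 defines the model and estimators. The results are in Sect. 4, followed by examples in Sect. 5 and remarks in Sect. 6. All proofs are in the Appendix.

## 2 Brief review of existing methods

### 2.1 Single-index mean-score estimator

Let $R=1$ if $X$ is observed and $R=0$ otherwise. For the identity link, put $T=W(Y-W^\top\beta)$. The mean-score equation is

$$\sum_{i=1}^n\{R_iT_i+(1-R_i)\hat E(T_i\mid Y_i,Z_i)\}=0 .$$

It involves only $E(X\mid Y,Z)$ and $E(X^2\mid Y,Z)$. Sun and Wang (2019) estimated both by smoothing on the index $Y-\beta_Z^\top Z$.

### 2.2 Odds-ratio estimating equations

For binary $Y$, the law of $X$ given $(Y=1,Z)$ is its law given $(Y=0,Z)$ reweighted by the odds. Tchetgen Tchetgen et al. (2010) and Tan (2019) used this fact to estimate odds ratios, and Eq. (6) below is of their type. A multiplicative intercept cancels from the reweighting, as is familiar from case-control sampling (Prentice and Pyke 1979; Hsieh et al. 1985). In our problem the incomplete cases carry further information on the intercept, and the question is how much.

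### 2.3 Rational approximation of the exponential

For $l\ge0$, define

$$\rho_l=\frac{(l!)^2B^{2l+1}}{4^l(2l)!\,(2l+1)!},\qquad\text{so that}\qquad \rho_0=B,\quad \frac{\rho_l}{\rho_{l-1}}=\frac{B^2}{16(4l^2-1)}.\tag{2}$$

For $B=1$, this is the asymptotic error of the best rational approximation of degree $l$ to $e^x$ on $[-1,1]$, as conjectured by Meinardus and proved by Braess (1984). We use only the Padé polynomial

$$\Lambda_l(w)=\sum_{i=0}^l\frac{(2l-i)!\,l!}{(2l)!\,(l-i)!}\frac{(-w)^i}{i!}$$

and its classical remainder formula, valid for complex $w$:

$$\Lambda_l(w)e^w-\Lambda_l(-w)=\frac{(-1)^lw^{2l+1}}{(2l)!}\int_0^1s^l(1-s)^le^{sw}\,ds.\tag{3}$$

Following Newman (1979), put $U_t(\cos\vartheta)=|\Lambda_l(te^{\mathrm i\vartheta}/2)|^2$ for real $t$. Then $U_t(x)$ is a polynomial of degree at most $l$.

## 3 Proposed methodology

### 3.1 Index models for $k$ moments

We observe $n$ independent copies of $O=(Y,Z,R,RX)$. Here $X\in[-1,1]$, $Z\in[-1,1]^q$ with $q\ge1$, and $Y$ lies in a known compact set $\mathcal Y$. In addition to (1), assume

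$$P(R=1\mid Y,X,Z)=\pi(Y,Z)\ge\pi_0,\qquad E(X^j\mid Y,Z)=g_j(Y,Z),\quad g_j\in\mathcal G,\quad 1\le j\le k.\tag{4}$$

The known class $\mathcal G$ need only satisfy conditions (iii) and (iv) of Appendix A.1. Two examples, each with an unknown bounded $\gamma$ and a sufficiently large smoothness bound, are:

- the single-index functions $g(y-\gamma^\top z)$ with $g$ Lipschitz;
- the functions $g(y,\gamma^\top z)$ with $g$ having bounded derivatives up to order two.

The second form holds for every $j$, for instance, when $Y$ is binary and $X$ is independent of $Z$.

Let $\mathcal P_k$ be the set of laws satisfying (1), (4) and the conditions of Appendix A.1. These confine $\beta$ to a box $\Theta$ in which $|\beta_1|\le B$. For $\theta$ equal to $\beta$ or one of its coordinates, define

$$\mathcal R_{n,k}(\theta)=\inf_{\hat\theta}\sup_{P\in\mathcal P_k}E_P|\hat\theta-\theta|.$$

### 3.2 The proposed estimators

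We first estimate moments by balancing weights, as in Kallus (2020) and Hirshberg and Wager (2021). This avoids estimating either the index or the selection probabilities.

Let $F$ be a function of $O$. Let an indicator $I$, a multiplier $f$ and an argument $Q$ be functions of $F$. Suppose that $I\le R$, that $E(X^j\mid F,I=1)=g_j(Q)$, and that $|f|\le M_1$ and $P(I=1\mid Q)\ge1/M_2$. Put $M=M_1M_2$, and let $w\in[-M,M]^n$ be the minimizer of least norm of

$$\sup_{g\in\mathcal G}\Big|\sum_{i=1}^n(I_iw_i-f_i)g(Q_i)\Big|.$$

We estimate $\mu=E\{fg_j(Q)\}$ by

$$\hat\mu=n^{-1}\sum_{i=1}^nI_iw_iX_i^j.\tag{5}$$

There are two uses of (5).

(a) With $F=(R,Y,Z)$, $I=R$ and $Q=(Y,Z)$, it estimates $E\{f(Y,Z)X^j\}$. For $j=0$ we use the sample mean.

(b) For binary $Y$, take $F=(R,Y,Z,R(1-Y)X)$, $I=RY$, $Q=(1,Z)$ and $f=R(1-Y)f_0(X,Z)$. Subtracting (5) from a sample mean estimates

$$\Gamma_j(f_0)=E\big[R(1-Y)f_0(X,Z)\{X^j-g_j(1,Z)\}\big].\tag{6}$$

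Next, let $A_b(X,Z)$ and $N_b(X,Z)$ be polynomials of degree at most $l$ in $X$, with $N_b/A_b$ close to $m(W^\top b)$. Define

$$\Psi(b)=E\{W(A_bY-N_b)\}.$$

For $m(\eta)=e^\eta/(1+\tau e^\eta)$, which gives the log link if $\tau=0$ and the logit link if $\tau=1$, we take

$$N_b=e^{b_0+b_Z^\top Z}U_{-b_1}(X),\qquad A_b=U_{b_1}(X)+\tau N_b.\tag{7}$$

Expanding in powers of $(X,Z)$ and applying (a) to each term gives an estimator $\hat\Psi$. It uses $l+1$ moments. The subvector $\hat\Psi_-$, which omits the row belonging to $X$, uses only $l$.

For a non-binary response, we take $l=k-1$ and minimize $|\hat\Psi|$ over $\Theta$. For binary logistic regression, $\hat\beta_1$ minimizes $|\sum_{i\ge0}t^i\hat\Gamma_1(X^i)/i!|$ over $|t|\le B$. We then take $l=k$ and minimize $|\hat\Psi_-|$ over $\Theta$ subject to $b_1=\hat\beta_1$.

## 4 Asymptotic properties

The conditions of Appendix A.1 are assumed throughout. Except in Theorems 2 and 4 and their proofs, the positive constants $c$, $C$ and those implicit in $\asymp$ do not depend on $n\ge1$, $k\ge1$ or $B\in(0,B_0]$. We write $\Pi_k$ for the polynomials of degree at most $k$. Unmarked integrals are over $x\in[-1,1]$.

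**Lemma 1** *The estimator (5) satisfies $E|\hat\mu-\mu|\le CMn^{-1/2}$.*

The next lemma is a form of the device of Robins and Ritov (1997), which hides an auxiliary variable in the fine structure of $Z$.

**Lemma 2** *Let $P\in\mathcal P_k$ have coefficient vector $b$ and uniform $Z$. Let $P'$ be a law of $(S,Y,X,Z,R)$ under which $O$ has the same distribution as under $P$, where $S$ takes finitely many values, each with positive probability given $Z$. Suppose that, for every measurable $\sigma$, drawing $Z$ uniformly and $(Y,X,R)$ from $P'\{\cdot\mid Z,S=\sigma(Z)\}$ gives a member of $\mathcal P_k$ with coefficient vector $b'$. Then $\mathcal R_{n,k}(\beta_j)\ge|b_j-b'_j|/2$ for every $n$ and every coordinate $j$.*

To apply it, we must perturb the law of $X$ while preserving both the regression model and the modeled moments. The following lemma, our main technical step, bounds the size of the perturbation needed.

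**Lemma 3** *For every integrable $\phi$ there is a continuous $v$ on $[-1,1]$ such that*

$$\int Dv=0,\qquad \int De^{Bx}v=\int D\phi\qquad\text{for all }D\in\Pi_k,\tag{8}$$

*and $\|v\|_\infty\le C\|\phi\|_1/\rho_k$. Moreover, there is a continuous $K>0$, depending only on $k$ and $B$, such that the bound improves to $C\|\phi\|_1/\rho_{k-1}$ whenever $\int K\phi=0$.*

We begin with binary responses.

**Theorem 1** *In the binary case with the logit link,*

$$\mathcal R_{n,k}(\beta_1)\asymp\min(B,n^{-1/2}),\qquad \mathcal R_{n,k}(\theta)\asymp n^{-1/2}+\rho_k,$$

*where $\theta$ is the intercept or any coordinate of $\beta_Z$.*

The logit link is exceptional in this respect.

**Theorem 2** *In the binary case, let $m:\mathbb R\to(0,1)$ be real analytic with $m'>0$, and fix $B$. Restrict $\mathcal P_k$ to laws for which $|\beta_1|\ge B/2$ and $X$ has a conditional density given $Z$ of at least $1/8$ on $[-1,1]$.*

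(a) *If $\operatorname{logit}m$ is not affine, there is a finite $k$ such that $\mathcal R_{n,k}(\beta)\le Cn^{-1/2}$.*

(b) *If $\operatorname{logit}m$ is affine, then $\inf_n\mathcal R_{n,k}(\beta)>0$ for every $k$.*

Once the response has a third possible value, its mean no longer determines its distribution. For the logit link this costs exactly one moment, and $\beta_1$ is no longer spared.

**Theorem 3** *In the non-binary case with the log or logit link,*

$$\mathcal R_{n,k}(\beta)\asymp n^{-1/2}+\rho_{k-1},\qquad \mathcal R_{n,k}(\beta_1)\asymp\min(B,n^{-1/2})+\rho_{k-1}.$$

For other links, let $r$ be the larger of the degrees of the numerator and denominator of $m$ in lowest terms. Put $r=\infty$ if $m$ is not rational.

**Theorem 4** *Consider the non-binary case with $B$ and $k$ fixed.*

(a) *If $k\ge r+1$, then $\mathcal R_{n,k}(\beta)\le Cn^{-1/2}$.*

(b) *If $k\le r$, then $\inf_n\mathcal R_{n,k}(\beta_1)>0$. This remains true when $X,\dots,X^k$ in (4) are replaced by any $k$ functions of $X$ that are real analytic near $[-1,1]$ and bounded by one on it.*

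**Corollary 1** *In the setting of Theorem 1 or 3, fix $B$ and $\epsilon\in(0,1)$. Then $\sqrt n\,\mathcal R_{n,k_n}(\beta)$ is bounded if $k_n\ge(1+\epsilon)\log n/(4\log\log n)$, and tends to infinity if $k_n\le(1-\epsilon)\log n/(4\log\log n)$.*

In the lower bounds that do not decrease with $n$, all competing laws share the same functions $g_1,\dots,g_k$, and these depend on $y$ alone. The bounds therefore persist even if the modeled moments are known exactly. They also hold however close $\pi_0$ is to one, with constants depending on $\pi_0$.

## 5 Illustrative examples

Table 1 applies the theorems to common links.

**Table 1** Number of modeled moments needed for uniform root-$n$ estimation of $\beta$

| Response | Inverse link | Number of moments |
|---|---|---|
| Non-binary | $\eta$, or $-1/\eta$ with $\eta<0$ | Exactly 2 |
| Non-binary | $\eta^2$ with $\eta>0$ | Exactly 3 |
| Non-binary | Exponential or logistic | $\sim\log n/(4\log\log n)$ |
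| Non-binary | Probit | No fixed number |
| Binary | Logistic | $\sim\log n/(4\log\log n)$, but 1 for $\beta_1$ |
| Binary | Probit or complementary log-log | A fixed number, under the restrictions of Theorem 2 |

The first row includes the linear model of Sun and Wang (2019). Their model (7) is stated for the first moment and then also applied to the second. Theorem 4 shows that the first moment alone does not allow uniformly consistent estimation. The laws in its proof have $\beta_Z=0$, so their modeled moments are functions of the index $Y-\beta_Z^\top Z$.

For the log and logit links, the first error terms are $\rho_1=B^3/48$, $\rho_2=B^5/11520$ and $\rho_3=B^7/6451200$. With two moments, the limiting minimax risk thus has order $B^3$ in log-linear regression and $B^5$ in binary logistic regression. The rational weights in (7) matter for large $k$: the logistic function has complex poles, so polynomial approximations to it converge only geometrically.

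## 6 Concluding remarks

We have found the exact order of the cost of modeling only $k$ conditional moments under the log and logit links. If every moment follows the index model, Corollary 1 gives a root-$n$ extension of the approach of Sun and Wang (2019) that uses a very slowly growing number of them.

The results concern uniform risk, since $\beta$ is identified at each fixed law. We have not determined sharp constants or shown that the estimators are efficient. Smoothness bounds on the selection probabilities, or unbounded covariates, would define different problems whose rates are not obtained here.

## Appendix A

### A.1 Regularity conditions

Fix $a\in\mathbb R$, $a_0>0$, $B_0>0$, $\pi_0\in(0,1)$ and $\lambda\in(0,1/12]$.

(i) $\beta\in\Theta=\{b:|b_0-a|\le a_0,\ |b_1|\le B,\ \|b_Z\|_\infty\le a_0\}$, where $0<B\le B_0$. Let $J$ be the range of $W^\top b$ when $B=B_0$. The function $m$ is real analytic near $J$, and $m'>0$ on $J$.

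(ii) $E\{\operatorname{var}(X\mid Z)\}\ge\lambda$, and the eigenvalues of $\operatorname{cov}(Z)$ are at least $\lambda$.

(iii) Members of $\mathcal G$ take values in $[-1,1]$. The logarithm of the $\epsilon$-covering number of $\mathcal G$ in the supremum norm is at most $C/\epsilon$.

(iv) In the *binary case*, $\mathcal Y=\{0,1\}$ and $m(J)\subset(0,1)$. In the *non-binary case*, $\mathcal Y$ contains points $y_1<y_2<y_3$ with $m(J)\subset(y_1,y_3)$. Any values in $[-1,1]$ assigned to these two or three points are interpolated by a member of $\mathcal G$ that does not depend on $z$.

Condition (ii) holds whenever $Z$ is uniform and the conditional density of $X$ is at least $1/8$. We put $\bar\pi=(1+\pi_0)/2$. Note from (2) that $\rho_l\le CB$ for all $l$.

### A.2 Proof of Lemma 1

Write

$$\hat\mu-\mu=\frac1n\sum_iI_iw_i\{X_i^j-g_j(Q_i)\}+\frac1n\sum_i(I_iw_i-f_i)g_j(Q_i)+\frac1n\sum_i\{f_ig_j(Q_i)-\mu\}.$$

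The weights depend only on $F_1,\dots,F_n$. Given these, the summands of the first term are independent, centered and bounded by $2M$. The first and third terms therefore have mean absolute value at most $CMn^{-1/2}$.

The weights $w_i^\circ=E(f\mid Q_i)/P(I=1\mid Q_i)$ are feasible. Hence the second term is bounded in absolute value by

$$\sup_{g\in\mathcal G}\Big|n^{-1}\sum_i(I_iw_i^\circ-f_i)g(Q_i)\Big|.$$

This is a centered empirical process with envelope $2M$. By (iii) and the bracketing maximal inequality (van der Vaart and Wellner 1996, Theorem 2.14.2), its expectation is at most $CMn^{-1/2}\int_0^1(1+C/\epsilon)^{1/2}d\epsilon$. □

We will use the following consequence. Suppose that $\Phi(b)=\sum_\alpha c_\alpha(b)\mu_\alpha$, where the $\mu_\alpha$ are of type (a) or (b) in Sect. 3.2 with uniformly bounded multipliers. Then termwise estimation gives

$$E\sup_b|\hat\Phi(b)-\Phi(b)|\le Cn^{-1/2}\sum_\alpha\sup_b|c_\alpha(b)|.\tag{A.1}$$

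### A.3 Proof of Lemma 2

Partition the cube into $H$ cells of equal volume, and attach an independent uniform variable on $(0,1)$ to each. Let $\sigma(z)$ be the quantile of $S$ given $Z=z$ at the level attached to the cell containing $z$. Each realization of $\sigma$ gives a member of $\mathcal P_k$ with coefficient vector $b'$.

Average the law of $(O_1,\dots,O_n)$ over $\sigma$. Given $Z_1,\dots,Z_n$ in distinct cells, the $\sigma(Z_i)$ are independent with laws $P'(S\in\cdot\mid Z_i)$. The observations then have the same conditional law as under $P$. The mixture is therefore within $n^2/H$ in total variation of the sampling law under $P$.

For any estimator of $\beta_j$, the risk at $P$ and the average risk over $\sigma$ consequently sum to at least $|b_j-b_j'|(1-n^2/H)$. Let $H\to\infty$. □

### A.4 Proof of Lemma 3

*Step 1: a biorthogonal system.* Write $\partial=d/dx$. For $0\le l\le k$, let $G_l$ be the monic orthogonal polynomial of degree $l$ for the weight $(1-x^2)^{k+3/2}$. Put $\nu=k+l+1$ and

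$$\chi_l=\frac{(-\partial)^l(1-x^2)^{\nu+1/2}}{l!\,\Omega_\nu},\qquad \Omega_\nu=\int(1-x^2)^{\nu+1/2}=\frac{\pi\,(2\nu+1)!!}{2^{\nu+1}(\nu+1)!}.$$

By Rodrigues' formula, $\chi_l$ is a multiple of $(1-x^2)^{k+3/2}G_l$. Orthogonality and integration by parts give $\int\chi_lG_j=\delta_{jl}$.

The operator $\partial+B$ is invertible on $\Pi_k$. Define

$$D_l=(\partial+B)^{-(k+1)}G_l,\qquad v_l=(-\partial)^{k+1}(e^{-Bx}\chi_l).$$

The derivatives of $\chi_l$ through order $k+1$ are continuous and vanish at $\pm1$. Thus $\int Dv_l=0$ for $D\in\Pi_k$, and

$$\int D_je^{Bx}v_l=\int\chi_l\,(\partial+B)^{k+1}D_j=\delta_{jl}.$$

Since the $D_l$ form a basis of $\Pi_k$, the function $v=\sum_{l=0}^k(\int D_l\phi)\,v_l$ satisfies (8).

*Step 2: the size of $v_l$.* With $x=\cos\vartheta$, Jacobi's formula states that

$$\partial^\nu(1-x^2)^{\nu+1/2}=(-1)^\nu\frac{(2\nu+1)!!}{\nu+1}\sin\{(\nu+1)\vartheta\}.$$

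For $j\ge2$, the antiderivative in $x$ of $\sin j\vartheta$ that vanishes at $\pm1$ is

$$\frac{\sin\{(j+1)\vartheta\}}{2(j+1)}-\frac{\sin\{(j-1)\vartheta\}}{2(j-1)}.$$

So if the lowest frequency of a sine polynomial is at least $j$, integration multiplies the sum of its absolute coefficients by at most $1/(j-1)$. It also lowers the lowest frequency by at most one. For $0\le i\le\nu$, it follows that

$$\|\partial^{\nu-i}(1-x^2)^{\nu+1/2}\|_\infty\le\frac{(2\nu+1)!!}{\nu+1}\cdot\frac{(\nu-i)!}{\nu!}.$$

Leibniz' rule and the inequality $\binom{k+1}{i}(\nu-i)!/\nu!\le1/i!$ now give

$$\|v_l\|_\infty\le e^{2B}\,\frac{2^{\nu+1}\nu!}{\pi\,l!}.\tag{A.2}$$

*Step 3: the shape of $D_l$.* Let $H_{l,i}=(i!/l!)\,G_l^{(l-i)}$. This polynomial is monic of degree $i$, and its zeros lie symmetrically in $(-1,1)$. The coefficient of $x^{l-2}$ in $G_l$ is $-l(l-1)/(4\nu)$, so the squares of the positive zeros of $H_{l,i}$ sum to $i(i-1)/(4\nu)$. Pairing opposite zeros and telescoping the product gives

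$$\|H_{l,i}\|_\infty\le1,\qquad\|H_{l,i}-x^i\|_\infty\le i^2/k.$$

On polynomials, $(\partial+B)^{-(k+1)}=B^{-(k+1)}\sum_j\binom{k+j}{j}(-\partial/B)^j$. Therefore

$$D_l=\frac{(-1)^l(k+l)!}{k!\,B^{\nu}}K_l,\qquad K_l=\sum_{i=0}^la_{l,i}\frac{(-B)^i}{i!}H_{l,i},\qquad a_{l,i}=\prod_{t=0}^{i-1}\frac{l-t}{k+l-t}.$$

In particular, $\|K_l\|_\infty\le e^B$.

Suppose that $l\in\{k-1,k\}$. The factor with index $t$ in $a_{l,i}$ differs from $1/2$ by at most $(t+1)/(2k)$. Setting $a_{l,i}=0$ for $i>l$, where $i\ge k$, we obtain

$$|a_{l,i}-2^{-i}|\le i^2/k\qquad\text{for all }i\ge0.\tag{A.3}$$

Consequently,

$$\|K_l-e^{-Bx/2}\|_\infty\le\frac2k\sum_{i\ge1}\frac{i^2B^i}{i!}\le\frac{CB}{k},\qquad l\in\{k-1,k\}.\tag{A.4}$$

*Step 4: summation.* Combining (A.2) with the formula for $D_l$ gives

$$\|v\|_\infty\le C\sum_{l=0}^k\frac{|\int K_l\phi|}{E_l},\qquad E_l=\frac{k!\,l!\,B^{k+l+1}}{2^{k+l}(k+l)!\,(k+l+1)!}.$$

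Direct calculation shows that

$$E_k=\rho_k,\qquad E_{k-1}=\frac{B\rho_{k-1}}{4(2k-1)},\qquad \frac{E_l}{E_{l-1}}=\frac{lB}{2(k+l)(k+l+1)}\le\frac B{8k}.$$

Since $k^i\ge i!$ for $i\le k$, we have $\sum_{l\le j}E_l^{-1}\le e^{B/8}E_j^{-1}$ for $j\le k$. Taking $j=k$ proves the first bound.

If $B/k$ is below a small constant, then $K_k>0$ by (A.4), and we take $K=K_k$. Suppose that $\int K\phi=0$. The term $l=k$ vanishes. By (A.4), $|\int K_{k-1}\phi|\le C(B/k)\|\phi\|_1$. Also $\sum_{l\le k-2}E_l^{-1}\le C(B/k)E_{k-1}^{-1}$. Hence

$$\|v\|_\infty\le C(B/k)\|\phi\|_1/E_{k-1}\le C\|\phi\|_1/\rho_{k-1}.$$

Otherwise $\rho_k\ge c\rho_{k-1}$ by (2), and the first bound gives the claim with $K=1$. □

### A.5 Bounds shared by the theorems

*The estimating function.* Suppose that $c\le A_b\le C$ and $|A_bm(W^\top b)-N_b|\le\varrho$ on $\Theta$. Then

$$\Psi(b)=\mathsf H_b(\beta-b)+O(\varrho),\qquad \mathsf H_b=E\Big[A_bWW^\top\!\int_0^1m'\{W^\top(b+t(\beta-b))\}\,dt\Big].\tag{A.5}$$

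For any $t=(t_0,t_1,t_Z^\top)^\top$, condition (ii) gives $\|t^\top W\|_{L_2}^2\ge\lambda t_1^2$ and $c|(t_0,t_Z)|\le\|t^\top W\|_{L_2}+|t_1|$. So the eigenvalues of $E(WW^\top)$, and hence of $\mathsf H_b$, lie in $[c,C]$. With $\xi_n=\sup_\Theta|\hat\Psi-\Psi|$, a minimizer $\hat\beta$ of $|\hat\Psi|$ satisfies $|\Psi(\hat\beta)|\le|\Psi(\beta)|+2\xi_n$. Thus

$$|\hat\beta-\beta|\le C(\varrho+\xi_n).\tag{A.6}$$

*The choice (7).* For $w=te^{\mathrm i\vartheta}/2$ and $x=\cos\vartheta$, we have $|e^w|^2=e^{tx}$. Formula (3) gives $|U_t(x)e^{tx}-U_{-t}(x)|\le C\rho_l$ for $|t|\le B$. Hence

$$A_bm(W^\top b)-N_b=\frac{e^{b_0+b_Z^\top Z}\{e^{b_1X}U_{b_1}(X)-U_{-b_1}(X)\}}{1+\tau e^{W^\top b}}=O(\rho_l).$$

For $l\ge1$, (A.3) with $k=l$ gives $|\Lambda_l(w)-e^{-w/2}|\le CB/l$. So $c\le A_b\le C$ if $l=0$ or if $B/l$ is below a small constant. In the remaining case, $l$ is bounded and $B$ is bounded away from zero. Then $\rho_l\ge c$, and every estimator with values in $\Theta$ has risk $O(\rho_l)$, so this case may be ignored.

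In terms of the Chebyshev polynomials $T_j$,

$$U_t=\sum_{i,j\le l}c_ic_j(t/2)^{i+j}T_{|i-j|},\qquad |c_i|\le1/i!.$$

The absolute coefficients of $T_j$ sum to at most $3^j$. Together with the power series of $e^{b_Z^\top Z}$, this bounds the sum in (A.1) independently of $l$. Thus $E\xi_n\le Cn^{-1/2}$ when $l\le k-1$. The same holds for $\hat\Psi_-$ when $l\le k$.

*Parametric lower bounds.* In the non-binary case, fix probabilities $\kappa_l(\mu)$ on $y_1,y_2,y_3$ that have mean $\mu$, are affine in $\mu$ and are bounded away from zero on $m(J)$. Taking $\kappa_2$ to be a small constant achieves this. In the binary case, use Bernoulli probabilities.

Let $X$ and $Z$ be independent and uniform, let $\pi=\bar\pi$, and draw $Y$ from these probabilities with $\mu=m(W^\top b)$. Start at $b=(a,0,0)$ and change one coordinate by $\delta$. Both laws have moments depending only on $y$, and their chi-square divergence is $O(\delta^2)$. Le Cam's two-point inequality gives the lower bound $c\min(B,n^{-1/2})$ for $\beta_1$, and $cn^{-1/2}$ for each other coordinate.

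### A.6 Proof of Theorem 1

*Upper bounds.* Let $\mathcal C_z(t)=\log E(e^{tX}\mid Y=0,Z=z)$. The logistic model gives $g_1(1,z)=\mathcal C_z'(\beta_1)$. By MAR,

$$\Gamma_1(e^{tX})=E\big[R(1-Y)e^{\mathcal C_Z(t)}\{\mathcal C_Z'(t)-\mathcal C_Z'(\beta_1)\}\big].$$

For $|t|\le B$, $\mathcal C_z''(t)$ is the variance of a law whose density relative to that of $X$ given $Z=z$ is at least $c$. So $\mathcal C_z''(t)\ge c\operatorname{var}(X\mid Z=z)$. Since $E\{R(1-Y)\mid Z\}\ge c$, condition (ii) yields $|\Gamma_1(e^{tX})|\ge c|t-\beta_1|$. Also $\Gamma_1(e^{\beta_1X})=0$. By (A.1) and the constraint $|\hat\beta_1|\le B$, we get $E|\hat\beta_1-\beta_1|\le C\min(B,n^{-1/2})$.

Now take $l=k$, and use the subscript $-$ for deletion of the $X$ coordinate. By (A.5),

$$\Psi_-(b)=\mathsf H_{b,--}(\beta-b)_-+O(\rho_k+|b_1-\beta_1|).$$

The principal submatrix $\mathsf H_{b,--}$ has eigenvalues in $[c,C]$. Compare $\hat\beta$ with the vector obtained from $\beta$ by substituting $\hat\beta_1$ for $\beta_1$. As in (A.6), this gives $E|\hat\beta-\beta|\le C(n^{-1/2}+\rho_k)$.

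*Lower bounds.* By Appendix A.5, only the term $\rho_k$ remains. Under $P$, let $Z$ be uniform and independent of $(Y,X)$, let $\pi=\bar\pi$, and let $(Y,X)$ have density

$$p_y(x)=\frac{e^{y(a+Bx)}}{2(1+e^{a+Bx})},\qquad y\in\{0,1\}.$$

Apply Lemma 3 with $\phi=e^{Bx}p_0$. For a small constant $\epsilon>0$, put $\zeta=\epsilon\rho_k$ and $u=\zeta v$. Then $\zeta+\|u\|_\infty\le C\epsilon$.

Let $\Delta(z)=\epsilon\zeta$ if $\theta$ is the intercept, and $\Delta(z)=\epsilon\zeta z_j$ if $\theta$ is the coefficient of $Z_j$. Put $t(z)=(e^{-\Delta(z)}-1)/\zeta$, so that $|t|\le2\epsilon$. Under $P'$, let $Z$ be uniform. Given $Z=z$, specify the density of $(Y,S,X)$ and the selection probability by

$$p_{y,s}(x)=\tfrac12e^{y(a+\Delta+Bx)}\{p_0(x)+(t+s)u(x)\},\qquad \pi_{y,s}=\bar\pi e^{-y\Delta}(1-ts),\qquad s=\pm1.$$

We have $2p_{y,s}/p_y=1+O(\epsilon)$ and $\pi_{y,s}=\bar\pi+O(\epsilon)$, uniformly in $k$ and $B$. So for small $\epsilon$ the densities are positive and $\pi_{y,s}\in[\pi_0,1]$. The density of $X$ given $(Z,S)$ also exceeds $1/8$.

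By (8) and the identity $e^\Delta(1+t\zeta)=1$, every $D\in\Pi_k$ satisfies

$$\int Dp_{y,s}=\tfrac12(1+ys\zeta e^\Delta)\int Dp_y.$$

Taking $D=1$ and summing over $s$ shows that $P'$ is a probability law with the same distribution of $(Y,Z)$ as $P$. Taking ratios shows that the first $k$ moments of $X$ given $(Y,Z,S)$ equal those of $X$ given $Y$ under $P$. Given $(X,Z,S)$, the log odds of $Y=1$ are $a+\Delta(Z)+BX$. Every $\sigma$ in Lemma 2 therefore gives a member of $\mathcal P_k$ in which $\theta$ is shifted by $\epsilon^2\rho_k$.

Finally, the density of the complete cases is

$$\sum_s\pi_{y,s}p_{y,s}=\bar\pi e^{y(a+Bx)}(p_0+tu-tu)=\bar\pi p_y.$$

The laws of $(Y,Z)$ agree, so by subtraction the incomplete cases agree too. Lemma 2 gives $\mathcal R_{n,k}(\theta)\ge\epsilon^2\rho_k/2$. □

### A.7 Proof of Theorem 2

Put $L=\operatorname{logit}m$. If $L$ is affine, the construction in Appendix A.6 applies after an affine change of the linear predictor. Its laws have $\beta_1=B$ and conditional densities above $1/8$. This proves (b).

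Suppose that $L$ is not affine. For any $\eta$ and any $\beta_1\ne0$, we claim that $1$, $L'(\eta+\beta_1x)$ and $xL'(\eta+\beta_1x)$ are linearly independent on $[-1,1]$. Indeed, an identity $(d_0+d_1x)L'(\eta+\beta_1x)=d_2$ extends analytically to $\mathbb R$. If $d_1\neq0$, the left side changes sign because $L'>0$, which is impossible. So $d_1=0$, and then $d_0=d_2=0$ because $L'$ is not constant. By compactness, the Gram matrix of the three functions is uniformly positive definite for $\eta\in J$ and $B/2\le|\beta_1|\le B$.

Let $\operatorname{cov}_z$ and $\operatorname{var}_z$ refer to the law of $X$ given $Y=1$ and $Z=z$. This law has a density bounded below. Put $\omega(z)=\pi(0,z)P(Y=1\mid Z=z)\ge c$. For a unit vector $d$, let $f_d=L'(W^\top\beta)W^\top d$. Then

$$E\{\omega(Z)\operatorname{var}_Z(f_d)\}\ge cE\{(d_0+d_Z^\top Z)^2+d_1^2\}\ge c.\tag{A.7}$$

For $1\le j\le k$ and $\alpha\in\{0,\dots,k\}^q$, define $\Phi_{j\alpha}(b)=\Gamma_j(Z^\alpha e^{L(W^\top b)})$. Since $1-m=me^{-L}$,

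$$\Phi_{j\alpha}(b)=E\big[\omega(Z)\operatorname{cov}_Z\{X^jZ^\alpha,e^{L(W^\top b)-L(W^\top\beta)}\}\big].$$

In particular, $\Phi(\beta)=0$.

Given $b\ne\beta$, take $d=(b-\beta)/|b-\beta|$. Let $h=\sum h_{j\alpha}x^jz^\alpha$ be the Bernstein polynomial of $f_d$ with degree $k$ in each variable. The functions $f_d$ are uniformly bounded and Lipschitz. So $\|h-f_d\|_\infty\le\epsilon_k\to0$ and $\sum|h_{j\alpha}|\le C_k$, uniformly in $\beta$ and $d$. A Taylor expansion and (A.7) give

$$\sum_{j\ge1,\,\alpha}h_{j\alpha}\Phi_{j\alpha}(b)\ge|b-\beta|\,(c-C\epsilon_k-C|b-\beta|),$$

where $c$ and $C$ do not depend on $k$. Hence there is an $\epsilon>0$ such that, for every large $k$,

$$|\Phi(b)|\ge c_k|b-\beta|\qquad\text{whenever }b\in\Theta\text{ and }|b-\beta|\le\epsilon.\tag{A.8}$$

For a preliminary estimator $\tilde\beta$, minimize $|\hat\Psi|$ with $A_b=1$ and with $N_b$ the Bernstein polynomial of $m(W^\top b)$ of degree $k-1$ in each variable. Fix $k$ so large that (A.8) holds and the term $C\varrho$ in (A.6) is at most $\epsilon/4$. By (A.1) and Markov's inequality, $P(|\tilde\beta-\beta|>\epsilon/2)\le Cn^{-1/2}$.

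The function $e^{L(W^\top b)}$ is smooth, so its tensor Chebyshev coefficients in $(X,Z)$ decay faster than any power, uniformly on $\Theta$. Thus (A.1) provides an estimator $\hat\Phi$ with $E\sup_\Theta|\hat\Phi-\Phi|\le Cn^{-1/2}$. Let $\hat\beta$ minimize $|\hat\Phi|$ over $\{b\in\Theta:|b-\tilde\beta|\le\epsilon/2\}$. When $|\tilde\beta-\beta|\le\epsilon/2$, (A.8) gives $|\hat\beta-\beta|\le C\sup_\Theta|\hat\Phi-\Phi|$. Otherwise the error is at most the diameter of $\Theta$. This proves (a). □

### A.8 Proof of Theorem 3

For $b_Z=0$, write $m_b(x)=m(b_0+b_1x)$. Let $V$ be the span of $1$ and the modeled functions of $X$, so that $V=\Pi_k$ except in Theorem 4(b). Orthogonality refers to Lebesgue measure.

**Lemma 4** *In the non-binary case there is an $\epsilon_0>0$, not depending on $V$ or $B$, with the following property. Let $p$ be a density on $[-1,1]$ with $1/4\le p\le1$, and let $b,b'\in\Theta$ have $b_Z=b_Z'=0$. Suppose that $v_0,v_1\perp V$ are bounded in absolute value by $\epsilon_0$ and satisfy*

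$$v_1-m_{b'}v_0=(m_{b'}-m_b)\,p.\tag{A.9}$$

*Then $\mathcal R_{n,k}(\beta_1)\ge|b_1-b_1'|/2$ for every $n$.*

*Proof* Under both $P$ and $P'$, let $Z$ be uniform and independent of the other variables. Under $P$, let $\pi=\bar\pi$, and let $(Y,X)$ have density $p_l(x)=\kappa_l\{m_b(x)\}p(x)$ at $(y_l,x)$.

Put $u_2=0$, and define $u_1,u_3$ by $u_1+u_3=v_0$ and $y_1u_1+y_3u_3=v_1$. Let $(d_1,d_2,d_3)=(y_3-y_2,\,y_1-y_3,\,y_2-y_1)$, so that $\sum d_l=\sum y_ld_l=0$. Put $t=(1-\pi_0)/(1+\pi_0)$.

Under $P'$, let $S=(S_1,S_3)$ consist of two independent fair signs, and set $s_2=0$. Given $S=s$, use the density and selection probability

$$p_{l,s}=p_l+u_l+\frac{d_l}{t}\Big(\frac{s_1u_1}{d_1}+\frac{s_3u_3}{d_3}\Big),\qquad\pi_{l,s}=\bar\pi(1-ts_l)\in[\pi_0,1].$$

For small $\epsilon_0$ we have $p_{l,s}\ge p_l/2$, which gives (ii). Each $u_l$ is orthogonal to $V$, so the law of $Y$ and the modeled moments are the same as under $P$. By (A.9),

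$$\sum_l(y_l-m_{b'})p_{l,s}=(m_b-m_{b'})p+v_1-m_{b'}v_0=0.$$

Thus (1) holds with coefficient vector $b'$ for each $s$. The average of $\pi_{l,s}p_{l,s}$ over $s$ is $\bar\pi(p_l+u_l-u_l)=\bar\pi p_l$. Hence $O$ has the same law under $P$ and $P'$, and Lemma 2 applies. □

The upper bounds in Theorem 3 follow from (A.6) with (7) and $l=k-1$, together with $|\hat\beta_1-\beta_1|\le2B$. The parametric lower bounds are in Appendix A.5. It remains to show that $\mathcal R_{n,k}(\beta_1)\ge c\rho_{k-1}$.

Let $p=1/2$, $b'=(a,B,0)$ and $b=(b_0,B-\delta,0)$, where $\delta=\epsilon\rho_{k-1}$ and $|b_0-a|\le\delta$. Since $\rho_{k-1}\le CB$, we have $b\in\Theta$ for a small constant $\epsilon$. Put

$$\phi=\tfrac12(1+\tau e^{a+Bx})(m_{b'}-m_b),$$

so that $\|\phi\|_\infty\le C\delta$. This function is nonnegative when $b_0=a-\delta$ and nonpositive when $b_0=a+\delta$. As $K>0$, we can choose $b_0$ so that $\int K\phi=0$.

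Lemma 3 then gives a solution $v$ of (8) with $\|v\|_\infty\le C\epsilon$. Define

$$v_1=\phi-e^{Bx}v,\qquad v_0=\tau v_1-e^{-a}v.$$

Both are orthogonal to $\Pi_k$ and bounded by $C\epsilon$. Moreover,

$$(1+\tau e^{a+Bx})(v_1-m_{b'}v_0)=v_1+e^{Bx}v=\phi,$$

which is (A.9). Lemma 4 gives $\mathcal R_{n,k}(\beta_1)\ge\epsilon\rho_{k-1}/2$. □

### A.9 Proof of Theorem 4

(a) Write $m=N/A$ in lowest terms, with $A>0$ on $J$. Take $A_b=A(W^\top b)$ and $N_b=N(W^\top b)$. Then $\Psi$ uses $r+1$ moments, and (A.1) and (A.6) apply with $\varrho=0$.

(b) Let $\ell=\dim V\le r+1$. We first find $b'$ in the interior of $\Theta$, with $b_Z'=0$, for which

$$\mathcal N=\{D\in V:m_{b'}D\in V\}$$

has dimension at most one.

Linearly independent analytic functions have a nonzero Wronskian at some $x_0\in(-1,1)$. So $V$ has a basis with $h_j(x_0+t)=t^j+O(t^\ell)$ for $0\le j<\ell$. Let $b'=(a-sx_0,s,0)$ with $s\ne0$, and consider the $2\ell$ functions

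$$s^jh_j(x_0+t/s),\qquad s^jh_j(x_0+t/s)\,m(a+t),\qquad 0\le j<\ell.$$

Their span has dimension $2\ell-\dim\mathcal N$. Each of their Taylor coefficients at $t=0$ is a polynomial in $1/s$. Setting $1/s=0$ gives the coefficients of $t^j$ and $t^jm(a+t)$.

These limiting functions span a space of dimension $2\ell-\max(\ell-r,0)\ge2\ell-1$. Indeed, a linear relation among them exists only if $m$ is rational. It then arises by multiplying the reduced numerator and denominator by a common polynomial of degree at most $\ell-1-r$. Some minor of order $2\ell-1$ of the coefficient matrix is therefore a nonzero polynomial in $1/s$. Any small $s\ne0$ outside a finite set gives the required $b'$.

If $\mathcal N=\{0\}$, take $p=1/2$ and $b=b'+(0,\delta,0)$. If $\mathcal N$ is spanned by $D_*\ne0$, choose a continuous density $p$ with values in $[1/4,1]$ such that $\int D_*\,m'(b_0'+b_1'x)\,p\ne0$. This is possible because such densities span the continuous functions. For small $\delta$, the implicit function theorem gives $b=b'+(O(\delta),\delta,0)$ with $\int D_*(m_{b'}-m_b)p=0$.

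In either case, $\phi=(m_{b'}-m_b)p$ is $O(\delta)$ and orthogonal to $\mathcal N$. The linear functional

$$N+m_{b'}D\mapsto-\int D\phi,\qquad N,D\in V,$$

is therefore well defined on the fixed finite-dimensional space $V+m_{b'}V$. Its Riesz representer $v_0$ satisfies $\|v_0\|_\infty=O(\delta)$. Both $v_0$ and $v_1=m_{b'}v_0+\phi$ are orthogonal to $V$, and (A.9) holds. Lemma 4 applies for a sufficiently small fixed $\delta>0$. □

### A.10 Proof of Corollary 1

By (2), $\log(1/\rho_k)=2k\log k+O(k)$, and the same holds for $\rho_{k-1}$. Thus $\sqrt n\,\rho_{k_n}$ and $\sqrt n\,\rho_{k_n-1}$ tend to zero under the first condition on $k_n$, and to infinity under the second. Apply Theorems 1 and 3. □

## References

Braess, D. (1984). On the conjecture of Meinardus on rational approximation of $e^x$, II. *Journal of Approximation Theory*, *40*, 375–379.

Choudhury, J. R., Verchand, K. A., Samworth, R. J., Pananjady, A. (2026). Assumption-lean logistic regression with missing covariates. arXiv:2610.07292.

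Hirshberg, D. A., Wager, S. (2021). Augmented minimax linear estimation. *Annals of Statistics*, *49*, 3206–3227.

Hsieh, D. A., Manski, C. F., McFadden, D. (1985). Estimation of response probabilities from augmented retrospective observations. *Journal of the American Statistical Association*, *80*, 651–662.

Huggins, J. H., Adams, R. P., Broderick, T. (2017). PASS-GLM: Polynomial approximate sufficient statistics for scalable Bayesian GLM inference. arXiv:1709.09216.

Kallus, N. (2020). Generalized optimal matching methods for causal inference. *Journal of Machine Learning Research*, *21*(62), 1–54.

Newman, D. J. (1979). Rational approximation to $e^x$. *Journal of Approximation Theory*, *27*, 234–235.

Prentice, R. L., Pyke, R. (1979). Logistic disease incidence models and case-control studies. *Biometrika*, *66*, 403–411.

Reilly, M., Pepe, M. S. (1995). A mean score method for missing and auxiliary covariate data in regression models. *Biometrika*, *82*, 299–314.

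Robins, J. M., Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, *16*, 285–319.

Robins, J. M., Rotnitzky, A., Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association*, *89*, 846–866.

Sun, Z., Wang, S. (2019). Semiparametric estimation in regression with missing covariates using single-index models. *Annals of the Institute of Statistical Mathematics*, *71*, 1201–1232.

Tan, Z. (2019). On doubly robust estimation for logistic partially linear models. *Statistics & Probability Letters*, *155*, 108577.

Tchetgen Tchetgen, E. J., Robins, J. M., Rotnitzky, A. (2010). On doubly robust estimation in a semiparametric odds ratio model. *Biometrika*, *97*, 171–180.

van der Vaart, A. W., Wellner, J. A. (1996). *Weak convergence and empirical processes*. New York: Springer.

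Wang, S., Wang, C. (2001). A note on kernel assisted estimators in missing covariate regression. *Statistics & Probability Letters*, *55*, 439–449.

Young, E., Shah, R. D. (2024). ROSE random forests for robust semiparametric efficient estimation. arXiv:2410.03471.

Zhao, H., Deng, K. (2026). Doubly robust target inference for generalized linear regression with completely missing covariates. arXiv:2609.24086.
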